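# A Split-Step SHPOS Beats the Monte Carlo Rate for Smooth Targets in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Hamiltonian Particle Optimization Sampling (SHPOS) couples $M$ underdamped Langevin chains through a repulsive Stein force of weight $\beta$. Its original analysis needs a small weight and does not show that the coupling improves on independent chains. In this paper, we prove that a strong coupling does. We study a split-step discretization of SHPOS with exact gradients, a fixed RBF kernel and an uncoupled burn-in. The target is smooth, dissipative and possibly multimodal, and the dimension is fixed. For $1\le\beta\le M^{1-\varepsilon}$, friction at least $M^\varepsilon\beta^{1/4}$ and a suitable step size, the kernel Stein discrepancy falls to $M^{o(1)}(\beta M)^{-1/2}$. With high probability it stays there for any polynomial time. For $\beta\ge M^\varepsilon$, a central limit theorem shows that the order $(\beta M)^{-1/2}$ cannot be improved, and every posterior moment is estimated with error $o_P(M^{-1/2})$. With tuned parameters, discrepancy $\Delta$ costs $\Delta^{-7/4-O(\varepsilon)}$ gradient evaluations, whereas independent sampling needs order $\Delta^{-2}$ samples.

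## 1 Introduction

Particle methods approximate a Bayesian posterior by a finite set of interacting points. Stein Variational Gradient Descent (SVGD) [Liu and Wang, 2016] moves the points deterministically. Stochastic Particle Optimization Sampling (SPOS) [Zhang *et al.*, 2020] adds Langevin noise to prevent collapse. Li *et al.* [2021] add momentum as well and obtain SHPOS. In their experiments, SHPOS is more accurate than the same number of independent underdamped Langevin chains (UL-MCMC).

However, the available theory does not explain this observation. The bound of Li *et al.* concerns the law of one particle, requires a small interaction weight $\beta$, and worsens as $\beta$ grows. For SVGD, Banerjee *et al.* [2025] improved the finite-particle bound of Shi and Mackey [2023] to order $M^{-1/2}$ in kernel Stein discrepancy (KSD), and Balasubramanian *et al.* [2026] studied uniform-in-time propagation of chaos. For the noisy overdamped method, Priser *et al.* [2024] described the long-time limit, and Banerjee and Kim [2026] obtained quantitative convergence and uniform-in-time propagation of chaos. To our knowledge, none of these guarantees goes below the rate $M^{-1/2}$ of independent samples.

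Faster rates are known for other constructions, including control functionals [Oates *et al.*, 2017], determinantal point processes [Bardenet and Hardy, 2020] and kernel thinning [Dwivedi and Mackey, 2024]. Repulsion from a chain's own history can reduce the variance of its time averages [Hu *et al.*, 2026]. These results leave open whether the Stein force can maintain a better-than-random configuration while every particle receives independent noise.

In this work, we answer that question by letting $\beta$ grow polynomially with $M$. Under the assumptions of Section 4.1, our contributions for Algorithm 1 are as follows:

- **The effect of repulsion.** The KSD is $(\beta M)^{-1/2}$ up to a factor $M^{o(1)}$ throughout $M^\varepsilon\le\beta\le M^{1-\varepsilon}$. It can therefore be made nearly $1/M$. We identify the Gaussian limit of each mode of the discrepancy. Every smooth function with polynomially growing derivatives is integrated with error $o_P(M^{-1/2})$. Convexity is not required.
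- **The effect of momentum.** With low friction, about $M^{3/4}$ iterations reach the nearly $1/M$ error. With the highest friction we allow, about $M$ iterations are necessary for infinitely many $M$. At low friction, the total number of gradient evaluations is polynomially smaller than the number of independent samples needed for the same accuracy.

Our constants depend on the target and on the dimension, and we do not track them.

## 2 Preliminaries

The target is $\pi\propto e^{-U}$ on $\mathbb R^d$, and $F=\nabla U$. We write $\mu(f)=\int f\,d\mu$ and $\langle x\rangle=(1+|x|^2)^{1/2}$. The inner product and norm of $L^2(\pi)$ carry the subscript $\pi$.

### 2.1 Stein Variational Gradient Descent

Fix the RBF kernel $K(x)=\exp(-|x|^2/h)$, and let $\mathcal H$ be its reproducing kernel Hilbert space of vector fields. Each $a\in\mathcal H$ satisfies $\sup|\partial^\alpha a|\le C_\alpha\|a\|$. The Stein operator $\mathcal Sa=F\cdot a-\operatorname{div}a$ satisfies $\langle g,\mathcal Sa\rangle_\pi=\pi(a\cdot\nabla g)$. The SVGD field of a probability measure $\mu$ is

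$$\phi_\mu(x)=\int\big[-K(x-x')F(x')+\nabla_{x'}K(x-x')\big]\mu(dx'),\qquad \langle\phi_\mu,a\rangle=-\mu(\mathcal Sa),$$

and $\mathrm{KSD}(\mu)=\|\phi_\mu\|$.

For the targets below, $\mathcal S:\mathcal H\to L^2(\pi)$ is Hilbert–Schmidt. We write its singular value decomposition as

$$\mathcal Se_j=\sqrt{\lambda_j}\,f_j,\qquad \lambda_1\ge\lambda_2\ge\dots>0,$$

where $(e_j)$ and $(f_j)$ are orthonormal. Thus $\langle\phi_\mu,e_j\rangle=-\sqrt{\lambda_j}\,\mu(f_j)$. The operator $\mathcal K=\mathcal S\mathcal S^*$ governs SVGD near equilibrium; see [Duncan *et al.*, 2023].

### 2.2 Dynamics-Based MCMC

With unit mass and friction $\gamma$, the SHPOS particle dynamics is

$$dx_i=v_i\,dt,\qquad dv_i=\big[-\gamma v_i-F(x_i)+\beta\phi_{\mu_t}(x_i)\big]dt+\sqrt{2\gamma}\,dB_i,\tag{1}$$

where $\mu_t=M^{-1}\sum_i\delta_{x_i(t)}$. Setting $\beta=0$ gives independent chains.

Since $\|\phi_{\delta_x}\|^2=|F(x)|^2+2d/h$, the empirical measure $\mu$ of $M$ i.i.d. points from any law satisfies

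$$\mathbb E\,\mathrm{KSD}(\mu)^2\ge \frac{2d}{hM}.\tag{2}$$

Running independent chains for longer cannot remove this error. Table 1 compares the rates.

| Method | Parallel UL-MCMC | SVGD | Algorithm 1 |
|---|---|---|---|
| momentum | ✓ | × | ✓ |
| repulsion | × | ✓ | ✓ |
| noise | ✓ | × | ✓ |
| KSD | $\Omega(M^{-1/2})$, by (2) | $O(M^{-1/2})$ [Banerjee *et al.*, 2025] | $O(M^{-1+\varepsilon})$, Theorem 4 |

Table 1: Features and particle rates in fixed dimension, each under the assumptions of the corresponding result.

## 3 Methodology

We discretize (1) by alternating a Stein *kick* with a Langevin *flight*. The flight is the exponential integrator of Cheng *et al.* [2018]. It is an explicit Gaussian update, so an iteration uses $M$ gradients.

> **Algorithm 1** Split-Step SHPOS
>
> **Input:** weight $\beta$, friction $\gamma$, step size $\eta$.
>
> Set $k_0=\lceil\gamma\eta^{-1}\log^3M\rceil$. Start at time $-k_0\eta$ with all $x_i=v_i=0$.
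>
> **For** $k=-k_0,-k_0+1,\dots$ and all $i$:
>
> 1. *Kick.* If $k\ge0$, add $\eta\beta\,\phi_{\mu_{k\eta}}(x_i)$ to $v_i$.
> 2. *Flight.* For time $\eta$, solve $dx_i=v_i\,dt$ and $dv_i=[-\gamma v_i-F(x_i(k\eta))]dt+\sqrt{2\gamma}\,dB_i$.
>
> **Output:** the empirical measures $\mu_{k\eta}$.

The scheme differs from the full-gradient scheme of Li *et al.* [2021] in three ways. It has an uncoupled burn-in, it keeps the exact coefficients of the flight, and it applies the Stein force before moving the positions. This order of updates is that of the heavy-ball method [Polyak, 1964], and it keeps fast oscillations stable at low friction.

Our analysis separates each velocity into a collective part and a thermal part. We take velocities to be right-continuous, write $\phi_t=\phi_{\mu_t}$, and define

$$w_t=\eta\beta\sum_{0\le k\eta\le t}e^{-\gamma(t-k\eta)}\phi_{k\eta}\in\mathcal H,\qquad y_i=v_i-w_t(x_i).\tag{3}$$

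**Lemma 1.** *The process $(x_i,y_i)$ is continuous. With $\Delta F_i=F(x_i(t))-F(x_i(\eta\lfloor t/\eta\rfloor))$, it satisfies*

$$\begin{aligned}dx_i&=[y_i+w_t(x_i)]\,dt,\\ dy_i&=\big[-\gamma y_i-F(x_i)-\nabla w_t(x_i)(y_i+w_t(x_i))+\Delta F_i\big]dt+\sqrt{2\gamma}\,dB_i.\end{aligned}\tag{4}$$

*Proof.* A kick changes $v_i$ and $w_t(x_i)$ by the same amount. During a flight, $\frac{d}{dt}w_t(x_i)=-\gamma w_t(x_i)+\nabla w_t(x_i)v_i$. ∎

Informally, each error $\mu_t(f_j)$ is a damped oscillator with stiffness $\beta\lambda_j$, in a heat bath whose temperature is of order $1/M$. A stiff mode should therefore contribute order $1/(\beta M)$ to $\mathrm{KSD}^2$.

The difficulty is that the Stein force is large and is not a gradient. We must show that it does not amplify the infinitely many remaining modes. In the variables (4), the thermal velocities transmit its effect to the positions with a factor $\gamma^{-2}$. This is why friction slightly above $\beta^{1/4}$ suffices.

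## 4 Theoretical Analysis

We first bound the error, then show that the bound is sharp, and finally count iterations. All proofs are in the Appendix.

### 4.1 Assumptions

**Assumption 1.** *$U$ is smooth, and each of its derivatives of order at least two is bounded. There are $c_0,C_0>0$ such that $x\cdot F(x)\ge c_0|x|^2-C_0$.*

This covers Bayesian logistic regression with a Gaussian prior. It also covers finite Gaussian mixtures with a common covariance, including the three-mode example of Li *et al.* [2021].

**Assumption 2.** *For a fixed $\varepsilon\in(0,1/20]$, the parameters depend on $M$ in such a way that*

$$1\le\beta\le M^{1-\varepsilon},\qquad M^{-1/\varepsilon}\le\eta\le M^{-1/2-\varepsilon},\qquad M^\varepsilon\beta^{1/4}\le\gamma\le M^{-\varepsilon}/\eta.$$

The target, the dimension and the bandwidth stay fixed as $M\to\infty$.

### 4.2 Main Theorems

**Theorem 1** (Finite Particle Error)**.** *Under Assumptions 1 and 2, fix $\zeta,D>0$. For all large $M$, with probability at least $1-M^{-D}$,*

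$$\mathrm{KSD}(\mu_{k\eta})\le\frac{M^\zeta}{\sqrt{\beta M}}\qquad\text{for every }k\text{ with }\gamma\le k\eta\le M^D.$$

The bound holds for individual iterates with equal weights. It involves no averaging over time and no selection of particles.

**Theorem 2** (Limiting Fluctuations)**.** *Under Assumptions 1 and 2, suppose also that $\beta\ge M^\varepsilon$. Let $k=k(M)$ satisfy $\gamma\log^2M\le k\eta\le M^D$ for a fixed $D$.*

*(a) For each fixed $j$,*
$$\sqrt{\beta M}\,\langle\phi_{k\eta},e_j\rangle\ \Rightarrow\ \mathcal N\big(0,\pi(|\nabla f_j|^2)\big).$$

*(b) For each fixed smooth $f$ whose derivatives all grow at most polynomially,*
$$\sqrt M\,\big(\mu_{k\eta}(f)-\pi(f)\big)\to0\quad\text{in probability}.$$

The variance in (a) is positive, and $\mathrm{KSD}\ge|\langle\phi,e_1\rangle|$. Hence Theorem 1 is sharp up to the factor $M^\zeta$. For independent samples from $\pi$, the limit in (b) would be $\mathcal N(0,\operatorname{Var}_\pi f)$.

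The next theorem shows that the waiting time $\gamma$ in Theorem 1 is also nearly sharp.

**Theorem 3** (Relaxation Time)**.** *Under Assumptions 1 and 2, let $\beta=M^{1-\varepsilon}$. There is an infinite set of values of $M$, depending only on $\pi$, $h$ and $\varepsilon$, along which*

$$\mathbb P\Big(\mathrm{KSD}(\mu_{k\eta})\ge \frac{M^{\varepsilon/3}}{\sqrt{\beta M}}\Big)\to1$$

*for every choice of $k=k(M)$ with $0\le k\eta\le\gamma M^{-2\varepsilon}$.*

At the highest allowed friction, $\gamma\eta=M^{-\varepsilon}$, momentum survives for only about $M^\varepsilon$ iterations. Theorem 3 then says that $M^{1-\varepsilon}$ coupled iterations do not reach the error of Theorem 1, whichever allowed step size is used. Low friction does better.

**Theorem 4** (The Overall Bound)**.** *Under Assumption 1, fix $\varepsilon\in(0,1/20]$ and $D>0$. Take*

$$\beta=M^{1-\varepsilon},\qquad\gamma=M^{1/4+\varepsilon},\qquad\eta=M^{-1/2-\varepsilon}.$$

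*For all large $M$, Algorithm 1 attains $\mathrm{KSD}\le M^{-1+\varepsilon}$ with probability at least $1-M^{-D}$ after $O(M^{3/4+2\varepsilon}\log^3M)$ iterations, including the burn-in. Hence it attains $\mathrm{KSD}\le\Delta$ with $\Delta^{-7/4-O(\varepsilon)}$ gradient evaluations as $\Delta\to0$.*

By (2), independent sampling needs order $\Delta^{-2}$ points for root mean square discrepancy $\Delta$, even with exact samples. This comparison counts gradients only. Direct evaluation of the kernel sums takes a further $O(M^2)$ operations per iteration.

## 5 Conclusion

For smooth dissipative targets in fixed dimension, a strong Stein force reduces the squared KSD of $M$ Langevin chains by a factor of about $\beta$, for $\beta$ almost as large as $M$. The reduction persists under independent noise. Momentum makes it cheap enough to beat independent sampling in gradient evaluations. We have not determined the dependence on the dimension, the effect of mini-batch gradients, or whether the friction exponent $1/4$ is optimal.

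## Appendix

Fix $\delta\in(0,\varepsilon/10]$, and put $\theta=M^\delta$ and $T=M^D$. An event is *overwhelming* if its complement has probability $O(M^{-D'})$ for every $D'$. We write $X\prec Y$, or $X=O_\prec(Y)$, if for every $\zeta>0$ the event $|X|\le M^\zeta Y$ is overwhelming. The inequality is required simultaneously for all times and test functions under discussion.

This notation and the use of self-improving bounds are borrowed from random matrix theory [Erdős *et al.*, 2013]. The corrector in A.4 follows the perturbed test function method [Papanicolaou *et al.*, 1977].

### A.1 Test Functions

Call a family of smooth functions, possibly depending on $M$, *$L$-bounded* if for every multi-index $\alpha$ and every $\zeta>0$ there is a $C$ such that

$$|\partial^\alpha g(x)|\le CM^\zeta\langle x\rangle^C L(x)$$

for all $x$, all $M$ and all members $g$. Call it *admissible* if it is $\varpi$-bounded, where

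$$\varpi(x)=(\pi(x)+1/M)^{-1/2},\qquad c\le\varpi\le\sqrt M.$$

Admissibility is preserved by differentiation, and by multiplication by components of $F$, of unit vectors of $\mathcal H$, or of their derivatives. We have $|\partial^\alpha\varpi^{\pm1}|\le C\langle x\rangle^{|\alpha|}\varpi^{\pm1}$. In particular, $\varpi$ and $\varpi^2/\sqrt M$ are admissible.

Call $j$ *stiff* if $\beta\lambda_j>\theta$. Let $P$ be the orthogonal projection in $L^2(\pi)$ that removes the constants and the stiff $f_j$. Call $g$ *soft* if $Pg=g$. For $a\in\mathcal H$, let $a^{\rm s}$ be its component orthogonal to the stiff $e_j$.

**Lemma 2.**

*(a) Admissible families satisfy $\|g\|_\pi\prec1$. Conversely, a $\sqrt M$-bounded family with $\|g\|_\pi\prec1$ is admissible.*

*(b) The stiff $f_j$ form an admissible family, and their number is $\prec1$. Hence $P$ preserves admissibility.*

*(c) The family $\{\sqrt{\beta/\theta}\,\mathcal Sa^{\rm s}:\|a\|\le1\}$ is admissible. The operator $\beta\mathcal K/\theta$ preserves soft admissible families.*

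*Proof.* (a) Assumption 1 gives $U\ge c|x|^2-C$. Therefore

$$\pi(\langle x\rangle^C\varpi^2)\le\int\langle x\rangle^C\min(1,M\pi(x))\,dx\prec1.$$

For the converse, there is nothing to prove where $\pi(x)\le1/M$. Elsewhere $|x|\le C\sqrt{\log M}$, so $U$ varies by $O(\sqrt{\log M})$ on the unit ball $B$ around $x$. Thus $\|g\|_{L^2(B)}\prec\varpi(x)$. Now apply the Sobolev interpolation inequality

$$\|g\|_{C^l(B)}\le C\|g\|_{L^2(B)}^{1-s}\|g\|_{H^n(B)}^s,\qquad s=(l+d)/n,$$

with $n$ arbitrarily large.

(b) A unit vector in the span of the stiff $f_j$ equals $\mathcal Sa$ with $\|a\|\le\sqrt{\beta/\theta}$. By (a), these unit vectors form an admissible family. The supremum of their squares at $x$ is $\sum_{j\text{ stiff}}f_j(x)^2$. Integrating against $\pi$ bounds the number of stiff indices.

(c) We have $\|\mathcal Sa^{\rm s}\|_\pi\le\sqrt{\theta/\beta}\,\|a\|$. For soft $g$ we have $\|\mathcal S^*g\|\le\sqrt{\theta/\beta}\,\|g\|_\pi$ and $\|\beta\mathcal Kg\|_\pi\le\theta\|g\|_\pi$. Apply (a). ∎

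Let $A=-\Delta+F\cdot\nabla$, so that $\langle g,Ag\rangle_\pi=\pi(|\nabla g|^2)$. We use two standard consequences of Assumption 1. First, $\pi$ satisfies a Poincaré inequality [Bakry *et al.*, 2008]. Second, there is a $c>0$ with the following property. If $\pi(g)=0$ and $|\partial^\alpha g|\le\langle x\rangle^q$ for $|\alpha|\le n$, then

$$|\partial^\alpha e^{-uA}g|\le C_{n,q}\,e^{-cu}\langle x\rangle^{q+1}\qquad(|\alpha|\le n,\ u\ge0).\tag{5}$$

For $u\le1$, this follows by differentiating the overdamped Langevin flow, whose derivatives are bounded. For larger $u$, the diffusion started at $x$ has total variation distance at most $C\langle x\rangle^2e^{-2cu}$ from $\pi$ [Meyn and Tweedie, 1993], and its $2q$-th moment is at most $C\langle x\rangle^{2q}$. Cauchy–Schwarz gives (5) for $\alpha=0$. The iterated derivative formula of Elworthy and Li [1994] gives $|\partial^\alpha e^{-A}g|\le C(e^{-A}g^2)^{1/2}$, which handles the other $\alpha$.

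**Lemma 3.** *Let $g$ range over a soft admissible family. The equation*

$$\partial_uG_u=-(PA+\beta\mathcal K)G_u,\qquad G_0=g,$$

*has a soft solution satisfying $2\int_0^\infty\pi(|\nabla G_u|^2)\,du\le\|g\|_\pi^2$. For some $c>0$, the families $e^{cu}G_u$ and $\theta^{-1}e^{cu}\partial_uG_u$ are admissible. If $g$ is $L$-bounded for a constant $L\in[\sqrt{\beta\theta},\sqrt M]$, then so is $e^{cu}G_u$.*

*Proof.* Solve

$$\partial_uG=-AG-\beta\mathcal KPG+\sum_{j\text{ stiff}}\langle G,Af_j\rangle_\pi f_j.$$

The generator is a bounded perturbation of $-A$. The equation preserves $\pi(G)$ and each stiff coefficient, so $G$ stays soft and solves the stated equation. Moreover,

$$\partial_u\|G\|_\pi^2\le-2\pi(|\nabla G|^2).$$

This gives the integral bound. With the Poincaré inequality it also gives $\|G_u\|_\pi\prec e^{-cu}$.

By Lemma 2, the perturbation has the form $\mathcal Sa_u$ with $\|a_u\|\prec\sqrt{\beta\theta}\,e^{-cu}$. Duhamel's formula and (5) show that $e^{cu}G_u$ is $L$-bounded, after decreasing $c$. Taking $L=\sqrt M$ and applying Lemma 2(a) gives admissibility. The claim for $\partial_uG_u$ follows from the equation and Lemma 2(b,c). ∎

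### A.2 The Kicked Oscillator

Consider a pair $(m,p)$ with $\dot m=p$ and $\dot p=-\gamma p$ between grid times, and with the kick $p\mapsto p-\eta\omega^2m$ at each grid time. Put

$$|(m,p)|_*=|m|+\frac{|p|}{\omega+\gamma},\qquad\kappa=\frac{\gamma\omega^2}{(\omega+\gamma)^2}.$$

**Lemma 4.** *Suppose $\eta(\omega+\gamma)\to0$. The propagator from time $s$ to time $t$ has $|\cdot|_*$-norm at most $Ce^{-c\kappa(t-s)}$. If noise $\sqrt{2\gamma}\,dB$ is added to $dp$, the stationary law at grid times satisfies $\omega^2\mathbb Em^2\to1$.*

*Proof.* Let $\rho=e^{-\gamma\eta}$, $\ell=(1-\rho)/\gamma$ and $q=p-\eta\omega^2m$. A kick followed by a flight maps $(m,p)$ to $(m+\ell q,\rho q)$. Define

$$V_1=\omega^2m^2+\frac{2\ell}{\eta(1+\rho)}\,pq,\qquad V_2=mp+\frac\gamma2m^2.$$

Direct expansion gives their increments over one step:

$$\begin{aligned}\Delta V_1&=-(1-\rho)\Big(\frac{2\ell}{\eta}-\frac{\omega^2\ell^2}{1+\rho}\Big)q^2=-(2+o(1))\gamma\eta q^2,\\ \Delta V_2&=-\eta\omega^2m^2+\frac{\ell(1+\rho)}2q^2=-\eta\omega^2m^2+(1+o(1))\eta q^2.\end{aligned}$$

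The form $V=V_1+\gamma V_2/2$ is comparable to $(\omega+\gamma)^2m^2+p^2$, and

$$\Delta V\le-\tfrac12\gamma\eta(\omega^2m^2+q^2)\le-c\kappa\eta V.$$

Single kicks and partial flights have bounded norm. This proves the first claim.

The noise adds an independent centered pair $(\epsilon^m,\epsilon^p)$ at each step, with

$$\mathbb E(\epsilon^p)^2=(2+o(1))\gamma\eta,\qquad \mathbb E\epsilon^m\epsilon^p=O(\gamma\eta^2),\qquad \mathbb E(\epsilon^m)^2=O(\gamma\eta^3).$$

It therefore adds $(2+o(1))\gamma\eta$ to $\mathbb EV_1$ and $o(\eta)$ to $\mathbb EV_2$. Stationarity gives first $\mathbb Eq^2\to1$ and then $\omega^2\mathbb Em^2\to1$. ∎

### A.3 Localization and Moment Equations

For $t\ge0$, set

$$\psi(t)=(1+\gamma t)^{-1/2}+\gamma^{-1},\qquad W(t)=\theta\sqrt{\beta/M}\,\psi(t).$$

For $t<0$, set $\psi=1/\gamma$ and $W=0$. Let $b=\gamma\psi^2$, so that $b\ge\psi\ge1/\gamma$. Define

$$\tau=T\wedge\inf\{t\ge0:\|w_t\|>W(t)\}.$$

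Until we show that $\tau=T$, all estimates concern times $t\le\tau$. The bound $\|w_t\|\le W(t)$ will be needed only for $t<\tau$.

Assumption 2 gives $\gamma\ge\theta^{10}$, $\eta\le\theta^{-10}M^{-1/2}$, and

$$W\le\theta^{-4}\psi,\qquad \frac W{\gamma^2}\le\theta^{-4}M^{-1/2}\psi,\qquad\frac{W^2}\gamma\le\theta^{-4}M^{-1/2}b.\tag{6}$$

If $\Lambda\ge M^{-1/2}$, then $1+\Lambda\le2\sqrt M\Lambda$, and hence

$$W\Lambda+\frac{\Lambda+W}{\gamma^2}+\frac{(W^2+\eta)(1+\Lambda)}\gamma\le C\theta^{-4}\Lambda b.\tag{7}$$

For $0\le t\le T$ and $1/\gamma\le\kappa\le\gamma$, we also have

$$\gamma\int_0^te^{-\gamma(t-s)}\psi(s)\,ds\le C\psi(t),\qquad \int_0^te^{-c\kappa(t-s)}b(s)\,ds\prec r_\kappa(t):=\frac1{1+\kappa t}+\frac1{\kappa\gamma}.\tag{8}$$

The first bound, and its version for sums over grid times, follow from $\psi(s)\le(1+\gamma(t-s))^{1/2}\psi(t)$. For the second, use $b(s)\le2\gamma/(1+\gamma s)+2/\gamma$ and split the integral at $t/2$.

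**Lemma 5.** *With overwhelming probability, $|x_i|+|y_i|\le C\log M$ for all $i$ and all $t\le\tau$. In particular, $\Delta F_i\prec\eta$.*

*Proof.* Fix $i$. Starting from zero, solve

$$dx^*=y^*dt,\qquad dy^*=(-\gamma y^*-x^*)dt+\sqrt{2\gamma}\,dB_i.$$

This Gaussian process has covariance at most the identity. All parameters and the time horizon are polynomial in $M$, so it is bounded by $\log M$ with overwhelming probability.

Put $\xi=x_i-x^*$, $\upsilon=y_i-y^*$ and $\bar v=\sup_{t<\tau}|v_i|$. By (4),

$$\dot\xi=\upsilon+w_t(x_i),\qquad\dot\upsilon=-\gamma\upsilon-F(\xi)+O(\Xi),\qquad \Xi=\log M+\theta^{-4}\bar v.$$

Let $Y^2=1+|\xi|^2+|\xi+2\upsilon/\gamma|^2$. Then

$$Y\dot Y=-\frac2\gamma|\upsilon|^2-\frac2\gamma\Big(\xi+\frac{2\upsilon}\gamma\Big)\cdot F(\xi)+O\big(Y(W+\Xi/\gamma)\big).$$

Since $\gamma\to\infty$, Assumption 1 gives $\dot Y\le-cY/\gamma+C(W+\Xi/\gamma)$. By (6) and (8), $Y\le C\Xi$. The equation for $\upsilon$ then gives $|\upsilon|\le C\Xi/\gamma$. Thus $\bar v\le C\log M+C\Xi/\gamma$, and so $\bar v\le C\log M$. A union bound over $i$ finishes the proof. ∎

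Let $\nu_t$ be the empirical measure of the pairs $(x_i,y_i)$. Put $\Pi=\pi\otimes\mathcal N(0,I)$ and $\sigma_t=\nu_t-\Pi$. Let $H_n(y)$, $n\in\mathbb N^d$, be the Hermite polynomials, with $H_0=1$.

For deterministic $\Lambda\ge M^{-1/2}$, let $\mathsf H(\Lambda)$ be the following statement: for every admissible family and every fixed $n$,

$$\sigma_t(gH_n)\prec\Lambda+\mathbf 1_{n\ne0}\,W(t)/\gamma.$$

Lemma 5 gives $\mathsf H(\sqrt M)$. Our aim is $\mathsf H(M^{-1/2})$.

**Uniformity.** It suffices to prove such a bound for each deterministic $t$ and $g$, with uniform probability estimates. To pass to all times, take a union bound over a grid of mesh $M^{-C}$ containing the kick times. This is enough because, with overwhelming probability, the paths in (4) are $1/4$-Hölder with polynomial constants.

To pass to all $g$, let $\chi$ be a smooth cutoff equal to one on $|x|\le\log^2M$ and supported in the ball of twice that radius. By Lemma 5 and the Gaussian tails of $\pi$, replacing $g$ by $\chi^2g$ has a negligible effect. Expand $\chi g/\varpi$ in the Fourier basis $(\mathrm e_l)$ of a cube of side $6\log^2M$. The suprema $\bar c_l$ of the absolute coefficients over the family satisfy $\bar c_l\le C_{q,\zeta}M^\zeta\langle l\rangle^{-q}$ for all $q$ and $\zeta$. Hence the deterministic family $\bar c_l\langle l\rangle^{d+1}\chi\varpi\mathrm e_l$ is admissible. Apply a union bound to its members with $|l|\le M$ and sum the series. The remaining terms are negligible.

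We also use that a continuous martingale with quadratic variation $\prec V$ is $\prec\sqrt V$, for deterministic $V$. This follows from the exponential martingale inequality.

**Moment equations.** Assume $\mathsf H(\Lambda)$, and put $\Lambda_1=\Lambda^{1/2}M^{-1/4}$, so that $M^{-1/2}\le\Lambda_1\le\Lambda$. Testing with $\varpi$ and $\varpi^2/\sqrt M$ gives

$$\mu_t(\varpi)\prec1+\Lambda,\qquad\mu_t(\varpi^2)\prec\sqrt M\Lambda.$$

For $G=gH_n$, Itô's formula and (4) give

$$\begin{aligned}d\sigma(G)={}&\big[-|n|\gamma\,\sigma(G)+\sigma(y\cdot\nabla_xG-F\cdot\nabla_yG)\\&+\nu\big(w\cdot\nabla_xG-(\nabla w\,y)\cdot\nabla_yG\big)+O_\prec\big((W^2+\eta)(1+\Lambda)\big)\big]dt+dN^G.\end{aligned}\tag{9}$$

Here we used that the Hamiltonian transport term has $\Pi$-mean zero. The $O_\prec$ term and the martingale vanish when $n=0$. In general,

$$\frac{d\langle N^G\rangle}{dt}=\frac{2\gamma}M\nu(|\nabla_yG|^2)\prec\gamma\Lambda_1^2.\tag{10}$$

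Consider the term of (9) that is linear in $w$. Its $\Pi$-mean is $O_\prec(W)$. That mean equals $\pi(w\cdot\nabla g)$ if $n=0$, and it vanishes by parity if $|n|=1$. The deviation from the mean is $O_\prec(W\Lambda)$ if $n=0$ and $O_\prec(W(\Lambda+W/\gamma))$ otherwise. The random field $w$ is allowed here because $\mathsf H(\Lambda)$ holds simultaneously over admissible families.

For $n\ne0$, it follows that

$$d\sigma(G)=\big[-|n|\gamma\,\sigma(G)+O_\prec(\Lambda+W)\big]dt+dN^G.\tag{11}$$

Write $J(g)=\sigma(y\cdot\nabla g)$ and $Q(g)=\sigma(y^\top\nabla^2g\,y-\Delta g)$. Equations (7) and (9) give the more precise identities

$$\begin{aligned}d\sigma(g)&=\big[J(g)+\pi(w\cdot\nabla g)+O_\prec(\theta^{-4}\Lambda b)\big]dt,\\ dJ(g)&=\big[-\gamma J(g)-\sigma(Ag)+Q(g)+O_\prec(\theta^{-4}\Lambda\gamma b)\big]dt+dN^{y\cdot\nabla g}.\end{aligned}\tag{12}$$

### A.4 The Self-Improving Estimate

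**Lemma 6.** *The statement $\mathsf H(M^{-1/2})$ holds on $[0,\tau]$.*

*Proof.* Suppose for now that

$$\sigma_0(gH_n)\prec M^{-1/2}\quad\text{for every admissible family and every }n.\tag{13}$$

We show that $\mathsf H(\Lambda)$ implies $\mathsf H(\Lambda_1+\Lambda/\theta)$ on $[0,\tau]$.

*Step 1: velocity moments.* For $n\neq0$, integrate (11) and use (8) and (10). This gives

$$\sigma_t(gH_n)\prec e^{-\gamma t}|\sigma_0(gH_n)|+\Lambda_1+\Lambda/\gamma+W(t)/\gamma,\tag{14}$$

as required.

*Step 2: stiff modes.* For a stiff $j$, put

$$\omega^2=\beta\lambda_j,\qquad m=\sigma(f_j),\qquad z=\pi(w\cdot\nabla f_j)=\sqrt{\lambda_j}\langle w,e_j\rangle,\qquad p=z+J(f_j).$$

A kick changes both $z$ and $p$ by $-\eta\omega^2m$. During a flight, $\dot z=-\gamma z$. We have $\sigma(Af_j)\prec\Lambda$ and $Q(f_j)\prec\Lambda+W/\gamma$, so (7) and (12) yield

$$\begin{aligned}dm&=\big[p+O_\prec(\theta^{-4}\Lambda b)\big]dt,\\ dp&=\big[-\gamma p+O_\prec(\Lambda+\theta^{-4}\Lambda\gamma b)\big]dt+dN^{y\cdot\nabla f_j}.\end{aligned}\tag{15}$$

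Lemma 4 applies because $\eta(\omega+\gamma)\le CM^{-\varepsilon}$. Note that

$$\kappa\gamma\ge\tfrac14\min(\omega,\gamma)^2\ge\theta/4,\qquad\kappa(\omega+\gamma)=\omega\sqrt{\kappa\gamma}.$$

Let $\Gamma(t,s)$ be the deterministic response of $m$ at time $t$ to a unit impulse in $p$ at time $s$. Duhamel's formula, started just before the first kick, gives

$$m_t=\int_0^t\Gamma(t,s)\,dN_s^{y\cdot\nabla f_j}+O_\prec\Big(\frac{e^{-c\kappa t}}{\sqrt M}+\frac{\Lambda}{\omega\sqrt\theta}+\theta^{-4}\Lambda r_\kappa(t)\Big).\tag{16}$$

The same formula holds for $p_t/(\omega+\gamma)$ with its own response function. In both cases, the stochastic integral has quadratic variation

$$\prec\frac{\gamma\Lambda_1^2}{\kappa(\omega+\gamma)^2}=\frac{\Lambda_1^2}{\omega^2}.$$

Consequently,

$$|(m_t,p_t)|_*\prec(M^{-1/2}+\theta^{-4}\Lambda)\,r_\kappa(t)+\frac{\Lambda_1+\theta^{-1/2}\Lambda}{\omega}\prec\Lambda_1+\frac\Lambda\theta.\tag{17}$$

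*Step 3: soft modes.* Lemma 2(c) and (3) give

$$\|\phi_t^{\rm s}\|\prec\sqrt{\theta/\beta}\,\Lambda,\qquad\|w_t^{\rm s}\|\prec\sqrt{\theta\beta}\,\Lambda/\gamma.\tag{18}$$

For soft admissible $g$, it follows that $\pi(w\cdot\nabla g)=\langle g,\mathcal Sw^{\rm s}\rangle_\pi\prec\theta\Lambda/\gamma$. Define the corrected observable

$$Z(g)=\sigma(g)+\frac{J(g)+\pi(w\cdot\nabla g)}\gamma+\frac{Q(g)}{2\gamma^2}.$$

By (6), $Z(g)-\sigma(g)\prec\theta^{-4}\Lambda$. Apply (12), and apply (11) to $Q$, whose Hermite degree is two. During a flight the terms $J$, $Q$ and $\pi(w\cdot\nabla g)$ cancel, leaving

$$dZ(g)=\Big[-\frac{\sigma(Ag)}\gamma+O_\prec(\theta^{-4}\Lambda b)\Big]dt+\frac{dN^{y\cdot\nabla g}}\gamma+\frac{dN^{y^\top\nabla^2g\,y-\Delta g}}{2\gamma^2}.$$

A kick changes $Z(g)$ by $(\eta\beta/\gamma)\langle\mathcal S^*g,\phi\rangle=-(\eta/\gamma)\sigma(\beta\mathcal Kg)$.

Fix $t$, and insert the deterministic test function $g_s=G_{(t-s)/\gamma}$ from Lemma 3. Each bound now carries a factor $e^{-c(t-s)/\gamma}$. The time dependence adds the drift

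$$Z_s(\partial_sg_s)=\frac1\gamma\sigma_s\big((PA+\beta\mathcal K)g_s\big)+O_\prec\Big(\frac{\theta^{-3}\Lambda}\gamma e^{-c(t-s)/\gamma}\Big).$$

The $\beta\mathcal K$ term cancels the kicks up to a Riemann sum error. Since $\dot x_i=v_i\prec1$, the function $s\mapsto\sigma_s(\beta\mathcal Kg_s)$ and its derivative are both $\prec\theta^2(1+\Lambda)e^{-c(t-s)/\gamma}$. That error is therefore $\prec\eta\theta^2(1+\Lambda)\prec\theta^{-3}\Lambda$.

By (10), the second martingale contributes $O_\prec(\Lambda_1/\gamma)$. Integrating the remaining errors by (8), with $\kappa=1/\gamma$, we obtain

$$\sigma_t(g)=\sigma_0(g_0)-\frac1\gamma\int_0^t\sum_{j\text{ stiff}}\langle g_s,Af_j\rangle_\pi\,\sigma_s(f_j)\,ds+\frac1\gamma\int_0^tdN_s^{y\cdot\nabla g_s}+O_\prec(\theta^{-3}\Lambda).\tag{19}$$

The first term is $\prec M^{-1/2}$ by (13). The second is $\prec\Lambda_1+\Lambda/\theta$ by (17) and Lemma 2(b). The third is $\prec\Lambda_1$ by (10).

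Every admissible $g$ is the sum of a constant, of $Pg$, and of its stiff components. Steps 1–3 thus prove $\mathsf H(\Lambda_1+\Lambda/\theta)$.

*Step 4: iteration.* If $\Lambda=M^{-1/2+a}$, the improvement replaces $a$ by $\max(a/2,a-\delta)$. Starting from $a=1$, finitely many repetitions bring $a$ below any prescribed positive number. This proves $\mathsf H(M^{-1/2})$, given (13).

*Step 5: burn-in.* For $t<0$ we have $w=0$ and there are no kicks. Steps 1 and 3 then apply with no stiff modes, with $Pg=g-\pi(g)$, and with $G_u=e^{-uA}g$. The required bounds on $G_u$ follow from the Poincaré inequality, (5) and Lemma 2(a).

Suppose that $\mathsf H(\Lambda)$ holds on $[t_1,0)$, and start (14) and (19) at $t_1$. For $t\ge t_1+\gamma\log^2M$, their initial terms are $\prec\Lambda e^{-c\log^2M}$. Hence $\mathsf H(\Lambda_1+\Lambda/\theta)$ holds on $[t_1+\gamma\log^2M,0)$. The burn-in lasts at least $\gamma\log^3M$, so it allows any fixed number of these improvements. Since $(x_i,y_i)$ is continuous at time zero, (13) follows. ∎

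### A.5 Proofs of the Main Theorems

From now on, all estimates of A.4 are used with $\Lambda=\Lambda_1=M^{-1/2}$.

**Proof of Theorem 1.** We first remove the stopping time. For a stiff mode, (17) gives

$$|(m_t,p_t)|_*\prec M^{-1/2}\big(r_\kappa(t)+1/\omega\big).\tag{20}$$

We claim that $z_t/\omega\prec M^{-1/2}\psi(t)$.

If $\omega\ge\gamma$, then $\kappa\ge\gamma/4$ and $r_\kappa+1/\omega\le C\psi$. Also, by (6),

$$J(f_j)/\omega\prec M^{-1/2}/\gamma+W/\gamma^2\prec M^{-1/2}\psi.$$

The claim follows from $z=p-J(f_j)$.

If $\omega<\gamma$, then $\kappa\ge\omega^2/(4\gamma)$, and

$$\frac\omega\gamma\Big(r_\kappa(t)+\frac1\omega\Big)\le C\Big(\frac{\omega/\gamma}{1+\omega^2t/\gamma}+\frac1\gamma\Big)\le C\psi(t).$$

The claim follows from (8), (20) and the identity $z_t=-\eta\omega^2\sum_{0\le k\eta\le t}e^{-\gamma(t-k\eta)}m_{k\eta}$.

Now $\langle w,e_j\rangle=\sqrt\beta\,z/\omega$. Summing over the stiff modes and adding (18) gives

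$$\|w_t\|\prec\sqrt{\theta\beta/M}\,\psi(t)=\theta^{-1/2}W(t)\qquad(0\le t\le\tau).$$

This includes $t=\tau$. If $\tau<T$, however, right-continuity gives $\|w_\tau\|\ge W(\tau)$. Hence $\tau=T$ with overwhelming probability.

For $t\ge\gamma$, we have $r_\kappa(t)\le8/\min(\omega,\gamma)^2\le C/\omega$, because $1\le\omega\le C\sqrt\beta\le C\gamma^2$. So (20) gives

$$\sigma_t(f_j)\prec(\beta\lambda_jM)^{-1/2}\qquad(j\text{ stiff},\ \gamma\le t\le T).\tag{21}$$

Together with (18) and Lemma 2(b), this yields

$$\mathrm{KSD}(\mu_t)^2=\sum_{j\text{ stiff}}\lambda_j\sigma_t(f_j)^2+\|\phi_t^{\rm s}\|^2\prec\frac\theta{\beta M}.$$

Since $\delta>0$ can be arbitrarily small, the theorem follows. ∎

We next record that the $f_j$ span the mean-zero subspace of $L^2(\pi)$. Suppose that $g$ is orthogonal to the range of $\mathcal S$. Testing against translates of the kernel gives $K*(g\pi F+\nabla(g\pi))=0$. The Fourier transform of $K$ has no zeros, so $g\pi F+\nabla(g\pi)=\pi\nabla g=0$ as a distribution. Thus $g$ is constant. In particular, there are infinitely many positive $\lambda_j$, and they tend to zero.

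**Proof of Theorem 2.** Put $t=k\eta$.

(a) A fixed $j$ is stiff for large $M$. Since $t\ge\gamma\log^2M$ and $r_\kappa(t)\le C/\omega$, the remainder in (16) is $o_P(M^{-1/2}/\omega)$. After multiplication by $\omega\sqrt M$, the stochastic integral has quadratic variation

$$2\gamma\omega^2\int_0^t\Gamma(t,s)^2\,\mu_s(|\nabla f_j|^2)\,ds.$$

By Lemma 6, $\mu_s(|\nabla f_j|^2)\to\pi(|\nabla f_j|^2)$ in probability, uniformly in $s$. By Lemma 4, $2\gamma\omega^2\int_0^t\Gamma(t,s)^2ds\to1$. Indeed, this is $\omega^2$ times the variance of the noisy oscillator started at zero, and $e^{-c\kappa t}$ is smaller than every power of $1/M$.

The central limit theorem for continuous martingales gives $\omega\sqrt M\,m_t\Rightarrow\mathcal N(0,\pi(|\nabla f_j|^2))$. Finally, $\sqrt{\beta M}\langle\phi_t,e_j\rangle=-\omega\sqrt M\,m_t$.

(b) By (21), the stiff components of $f$ contribute $O_\prec((\theta M)^{-1/2})$. It remains to treat $g=Pf$. Since $\theta/\beta\to0$ and the $f_j$ are complete, $\|g\|_\pi\to0$.

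Use (19). Its initial term is negligible, and so is the part of its first integral over $s\le\gamma$. The rest of that term is $O_\prec((\theta M)^{-1/2})$ by (21). The martingale term, multiplied by $\sqrt M$, has quadratic variation

$$2\int_0^{t/\gamma}\mu_{t-\gamma u}(|\nabla G_u|^2)\,du.$$

The function $g$ is $\sqrt{\beta\theta}$-bounded. By Lemma 3, the family $e^{cu}|\nabla G_u|^2/\sqrt{\beta\theta}$ is therefore admissible. Lemmas 3 and 6 bound the quadratic variation by

$$\|g\|_\pi^2+O_\prec\big(\sqrt{\beta\theta/M}\big),$$

which tends to zero in probability. Hence $\sqrt M\sigma_t(f)\to0$ in probability. ∎

**Proof of Theorem 3.** Take $M=\lceil\lambda_j^{-1/(1-2\varepsilon)}\rceil$ with $j\to\infty$. Mode $j$ has $\omega^2=\beta\lambda_j\asymp M^\varepsilon$, so it is stiff. Put $t=k\eta$.

In (15), the linear flight terms cancel in $m+p/\gamma$. Each kick changes this quantity by $-\eta\omega^2m/\gamma$. Moreover, $m\prec M^{-1/2}$ and $z\prec\omega^2M^{-1/2}/\gamma$, so $p/\gamma\prec\theta^{-4}M^{-1/2}$ by (6). Integrating, and using $\int_0^\gamma b\prec1$, we get

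$$\sqrt M\,|m_t-m_0|\prec\theta^{-4}+\frac{\omega^2(t+\eta)}\gamma+\sqrt{t/\gamma}\prec\theta^{-4}.$$

At time zero the particles are i.i.d. Let $X_i=f_j(x_i(0))\mathbf 1\{|x_i(0)|\le\log^2M\}$. Then $|X_i|\le C\sqrt\beta\log^2M=o(\sqrt M)$. With overwhelming probability, their average equals $m_0$.

Apply (13) to the admissible functions $f_j$ and $f_j^2/\sqrt\beta$, and take expectations of the truncated averages. This gives $\mathbb EX_1\to0$ and $\mathbb EX_1^2\to1$. By the Berry–Esseen theorem, $\mathbb P(\sqrt M|m_0|\le s_M)\to0$ for every sequence $s_M\to0$. The same is therefore true of $m_t$.

Finally, $\sqrt{\beta M}\,\mathrm{KSD}(\mu_t)\ge\omega\sqrt M|m_t|$ and $M^{\varepsilon/3}/\omega\to0$. ∎

**Proof of Theorem 4.** The parameters satisfy Assumption 2. Apply Theorem 1 with $\zeta=\varepsilon/2$ and $k=\lceil\gamma/\eta\rceil$, increasing $D$ to at least one if necessary. The resulting bound is $M^{-1+\varepsilon}$. The number of iterations is $k_0+k=O(M^{3/4+2\varepsilon}\log^3M)$, and each uses $M$ gradients. Choosing $M=\lceil\Delta^{-1/(1-\varepsilon)}\rceil$ gives the last assertion. ∎
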